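# Incremental Kernel Classification with Few Stored Instances: The Trade-off between Storage and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many instances an incremental kernel classifier must store when labels follow the linear noise model used in hierarchical classification. For every kernel and every instance sequence with a fixed margin, we give an algorithm that holds at most $B$ instances and has cumulative regret $\widetilde O(\sqrt{T/B})$ after $T$ rounds, provided $B$ is at least polylogarithmic in $T$. A variant depends polynomially on the inverse margin, at the cost of a factor $T^\delta$ for any $\delta>0$. Neither bound involves a dimension or an eigenvalue. We prove a matching $\Omega(\sqrt{T/B})$ lower bound for learners that access the data through the kernel, and an $\Omega(T/B)$ bound for those that never discard an instance. We also show that the storage rule of the H-RLS algorithm, whose analysis was left open, can have linear regret in three dimensions. The upper bounds extend to the H-loss on any taxonomy, including, under a gap condition, regret against the Bayes-optimal classifier.

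## 1 Introduction and basic definitions

We consider incremental classification in a taxonomy, with one kernel classifier at each node. The space and time used by such a classifier are governed by the number of instances it stores. On noise-free data with margin $\gamma$, the Perceptron stores at most $1/\gamma^2$ instances, whatever the kernel and the length of the stream. We ask what remains of this property when labels are noisy.

Cesa-Bianchi, Gentile, Tironi and Zaniboni [7] faced this question with their algorithm H-RLS. To save space, it stores an instance only when its margin is at most $\sqrt{(5\ln t)/N_t}$, where $N_t$ counts the instances already stored. Their regret bound, however, covers only the variant that stores everything. The same is true of the bound in [8].

Later work controls storage in two ways. Selective samplers [6, 10] and dictionary methods [4, 13] have small regret, but their storage depends on the dimension or on the spectrum of the data. Methods with a hard budget $B$ work for every kernel, but their guarantees are linear in $T$ when $B$ is fixed. Budget Perceptrons [5, 11] pay a multiple of the hinge loss. Bounded gradient descent [19] pays a term of order $T/\sqrt B$; see [14] for more on memory constraints with convex losses. These results allow arbitrary labels. For i.i.d. data, $B$ random landmarks preserve the margin outside a set of probability $O(1/(\gamma^2B))$ [2], which corresponds to $T/B$. A trade-off between memory and regret is known for finitely many experts [16], but its regret is polynomial in their number.

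In this work we show that, in the noise model of [7], the optimal regret with budget $B$ is $\sqrt{T/B}$. This holds up to logarithmic factors for a fixed margin, and up to a factor $T^{o(1)}$ for any margin $\gamma=T^{-o(1)}$. In particular, polylogarithmic storage gives regret $\widetilde O(\sqrt T)$ with every kernel, even on adaptively chosen instances.

The difficulty is that one noisy label does not reveal whether the current classifier is wrong on an instance. If it is wrong on a fraction $\varepsilon$ of the stream, then collecting $k$ such instances by guessing succeeds with probability $\varepsilon^k$. Our main technical result is that geometry alone can assemble a batch whose labels expose the error, at roughly the price of a single guess.

We use the notation of [7]. *Instances* are vectors $x$ with $\|x\|\le1$ in a Hilbert space, such as the feature space of a kernel. A *taxonomy* $G$ is a forest on the nodes $1,\dots,N$. The parent, the proper ancestors and the subtree of node $i$ are $\mathrm{par}(i)$, $\mathrm{anc}(i)$ and $\mathrm{sub}(i)$. A *multilabel* is a vector $y\in\{0,1\}^N$ whose support is closed under taking ancestors. We write $\{\phi\}$ for the indicator of $\phi$. Given costs $c_i>0$, the *H-loss* is
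$$\ell_H(\widehat y,y)=\sum_{i=1}^N c_i\,\{\widehat y_i\ne y_i\ \wedge\ \widehat y_j=y_j\text{ for all }j\in\mathrm{anc}(i)\}.$$
Throughout, $0<\gamma\le1$, the horizon $T\ge2$ is known, and $L=\lfloor\log_2T\rfloor+1$.

## 2 The data model and the budget

Each node $i$ has an unknown vector $u_i$ with $\|u_i\|\le1$. Given $x_t$, the multilabel $Y_t$ is drawn top-down with fresh randomness. Node $i$ is *eligible* at time $t$ if it is a root or if $Y_{\mathrm{par}(i),t}=1$. An eligible node gets label 1 with probability $p_i(x_t)=(1+u_i^\top x_t)/2$. All other nodes get label 0.

The *reference classifier* of [7] sets $\overline y_{i,t}=1$ exactly when $u_j^\top x_t\ge0$ for $j=i$ and for all $j\in\mathrm{anc}(i)$. The *regret* of a learner is
$$\sum_{t=1}^T\mathbb E\big[\ell_H(\widehat y_t,Y_t)-\ell_H(\overline y_t,Y_t)\big].$$
Until Section 5 there is a single node of cost 1. We code its labels as $y_t=\pm1$, so that $y_t$ has conditional mean $u^\top x_t$. Predicting the wrong sign of $u^\top x_t$ then adds $|u^\top x_t|$ to the regret.

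A learner has *budget* $B$ if it holds at most $B$ past instances and sees the data as follows. In round $t$ it is told the inner products of $x_t$ with itself and with the held instances. It predicts, observes the label, and decides which of these instances, including $x_t$, to keep. It may randomize and may remember any numbers it has seen. Our algorithms need only $\mathrm{poly}(B)$ numbers and arithmetic operations per round.

In the upper bounds, $x_t$ may depend on the earlier examples and on the learner's weight vectors $w_1,\dots,w_t$, but not otherwise on the learner's coins. The negative results use i.i.d. instances.

### 2.1 The storage rule of H-RLS

Let the columns of $S$ be the $N_t$ instances stored before round $t$, and let $\mathbf y$ contain their labels. H-RLS predicts with the sign of the margin
$$x_t^\top(I+SS^\top+x_tx_t^\top)^{-1}S\mathbf y .$$
It stores the first instance, and then each instance whose margin has absolute value at most $\sqrt{(5\ln t)/N_t}$.

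For the variant that stores everything, Theorem 3 of [7] gives exponentially small regret in round $t$, assuming a positive margin and a nonsingular correlation matrix. This does not extend to H-RLS itself.

**Proposition 1** *There are a unit vector $u\in\mathbb R^3$ and a distribution on unit vectors, with positive margin and nonsingular correlation matrix, on which H-RLS has regret $\Omega(T)$.*

*Proof.* Take the uniform distribution on $e_1$, $e_2$ and $x^\circ=(0,\frac35,-\frac45)$. Let $u=(\frac1{100},\frac12,u_3)$ be a unit vector with $u_3>0$. Then $u^\top x^\circ<-1/3$.

Let $S_j(n)$ be the sum of the first $n$ labels stored with $e_j$. The storage decision ignores the current label, so we may draw $S_1$ and $S_2$ in advance as independent random walks, with drifts $1/100$ and $1/2$. For large $t_0$, the following hold together with positive probability, by the strong law of large numbers after prescribing a finite initial segment:

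- $|S_1(n)|\le\max\{1,n/50\}$ and $S_2(n)\ge n/4$ for all $n$;
- $x_1=e_2$ and $x_2=\dots=x_{t_0}=e_1$;
- for every $t>t_0$, at least $12500\ln t$ rounds in $[\sqrt t,t)$ show $e_1$.

Work on this event, and suppose $x^\circ$ has not been stored before round $t>t_0$. With $n$ copies of $e_1$ stored, the margin of $e_1$ is $S_1(n)/(n+2)$. Hence the first 50 copies are stored, and later margins are at most $1/50$ in absolute value. So $e_1$ is stored in round $s$ whenever it appears and $N_s\le12500\ln s$. The third condition now gives $N_t\ge6250\ln t$, and the threshold in round $t$ is below $0.03$.

By the Sherman–Morrison formula, with $n\ge1$ copies of $e_2$ stored, the margin of $x^\circ$ is at least
$$\frac12\cdot\frac35\cdot\frac{S_2(n)}{n+1}\ge\frac3{80}>0.03 .$$
By induction, $x^\circ$ is never stored, and every classifier after round $t_0$ assigns it the wrong sign. □

### 2.2 A lower bound for all learners

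The next proof is a birthday argument. Lower bounds of a similar kind, in terms of the number of kernel evaluations, appear in [9].

**Theorem 2** *Let $1\le B\le T$. There is an i.i.d. problem with margin $1/4$ on which every learner with budget $B$ has regret at least $\frac1{64}\sqrt{T/B}$. There is another on which every such learner that never discards a held instance has regret at least $T/(64B)$.*

*Proof.* An instance is $(e_0+e_j)/\sqrt2$. With probability $p$ it is *rare*, meaning $j=1$. Otherwise it is *common*, and $j$ is uniform on $8T^2$ further indices. Let $u=e_1/\sqrt2-e_0/(2\sqrt2)$. Then $u^\top x$ equals $1/4$ on rare instances and $-1/4$ on common ones. Distinct instances have inner product $1/2$.

Consider the *blind run* of the learner, which uses the true labels and the same coins but is told that all inner products between different rounds equal $1/2$. The set $H_t$ of rounds it holds at time $t$ depends only on the labels and the coins. Given these, the rounds are rare independently, each with probability at most $\frac53p\le2p$.

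Let $F_t$ be the event that

1. the common instances before round $t$ are distinct;
2. there is no rare round $s<t$ for which $H_s$ contains a rare round;
3. $H_t$ contains no rare round.

For $p=1/(8\sqrt{TB})$ we have $1-\mathbb P(F_t)\le\frac1{16}+4p^2TB+2pB<\frac12$. If the learner never discards, condition 3 implies condition 2, and the same conclusion holds with $p=1/(8B)$.

On $F_t$ the true run agrees with the blind run before round $t$. Given the past, $x_t$ is rare with probability $p$, and it is common and not held with probability at least $1/2\ge p$. The learner sees the same inner products in both cases, so it predicts the wrong sign in one of them. Thus each round contributes at least $\frac12\cdot p\cdot\frac14$ to the regret. □

A budget of order $1/\gamma^2$ is also necessary. Take the uniform distribution on an even number $d\le1/\gamma^2$ of orthonormal vectors, half with $u^\top x=d^{-1/2}$ and half with $u^\top x=-d^{-1/2}$. If $B\le d/4$, at least $d/4$ vectors of each sign are orthogonal to everything held. The regret is then at least $\gamma T/4$.

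## 3 The algorithm

The algorithm keeps a weight vector $w$ and searches for batches of instances on which the error $v=u-w$ is visible. The search uses neither $w$ nor the labels.

Given a vector $v$, call round $t$ *bad* if $|v^\top x_t|\ge\gamma$. For $0<\rho\le1$ put
$$m=\lceil2^{13}\rho^{-4}\ln T\rceil. \tag{1}$$
A *batch* is a set $S$ of at most $m$ rounds. It is *rich* for $v$ if
$$\frac1m\sum_{t\in S}(v^\top x_t)^2\ge2\rho .$$

A *selector* is a randomized procedure that is given a length $W\le T$ and reads a window of $W$ unlabelled instances. It decides on the arrival of each instance whether to add it to its batch. The selector has *overhead* $Q$, an integer, if the following hold:

- $1/\rho\le Q$, $m\le Q$, and the selector never holds more than $Q$ instances;
- for every $v$ with $\|v\|\le1$ and every fixed window with at least $Q$ bad rounds, the batch is rich for $v$ with probability at least $1/(QW)$.

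The factor $1/W$ is the price of guessing one round of the window.

Given such a selector and a budget $B$, let $P=\lfloor B/(2Q^2)\rfloor$ and start from $w=0$. On every dyadic window $\{a2^j+1,\dots,(a+1)2^j\}\subseteq\{1,\dots,T\}$, run $P$ independent copies of the selector. When a window ends, go through its batches $S$ and compute
$$g=\frac1m\sum_{t\in S}(y_t-w^\top x_t)\,x_t .$$
If $\|g\|\ge\rho$ and fewer than $\lfloor2/\rho^2\rfloor$ updates have been made, set $w\leftarrow w+g$ and keep $S$ permanently. All other storage used by the finished copies is released.

Let $w_t$ be the vector in force in round $t$. Call the round *inaccurate* if $|(u-w_t)^\top x_t|\ge\gamma$.

**Lemma 3** *If $Q^4\le B\le T$, the algorithm has budget $B$, and the expected number of inaccurate rounds is at most $Q^6\sqrt{T/B}$.*

*Proof.* By (1), $Q\ge\max\{L,400\}$. The permanent batches contain at most $2Q^3\le B/2$ instances. The running selectors hold at most $LPQ\le B/2$.

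*Every update makes progress.* For a batch $S$, write $g=\Sigma v+\xi$, where $v=u-w$ and
$$\Sigma=\frac1m\sum_{t\in S}x_tx_t^\top\preceq I,\qquad \xi=\frac1m\sum_{t\in S}(y_t-u^\top x_t)x_t .$$
We use Pinelis' inequality [17, Theorem 3.5]: a Hilbert-space martingale started at 0, with $m$ increments of norm at most $b$, reaches norm $\sigma$ with probability at most $2e^{-\sigma^2/(2mb^2)}$. Membership in $S$ is decided before the label is drawn, so this applies to $\xi$ with $b=2/m$.

For $\sigma=\rho^2/16$ the bound is at most $2T^{-4}$. There are at most $2T^2$ batches. Hence the event $\mathcal E$ that all of them satisfy $\|\xi\|\le\sigma$ fails with probability at most $4/T^2$. Its failure adds at most 1 to the expected count.

Assume $\mathcal E$ and $\|v\|\le1$. Then
$$v^\top g\ge v^\top\Sigma v-\sigma\ge\|\Sigma v\|^2-\sigma\ge\|g\|^2-4\sigma .$$
So $\|g\|\ge\rho$ implies
$$\|v-g\|^2\le\|v\|^2-\|g\|^2+8\sigma\le\|v\|^2-\rho^2/2 .$$
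On $\mathcal E$, therefore, $\|v\|\le1$ throughout, and the cap on the number of updates never blocks one. Moreover, a batch that is rich for the current $v$ causes an update, because $\|g\|\ge v^\top\Sigma v-\sigma\ge\rho$.

*Few inaccurate rounds separate two updates.* The updates cut time into at most $3Q^2$ epochs. Condition on the past at the start of an epoch with $\|v\|\le1$. As in [3], consider the continuation of the instance sequence that would arise if $w$ never changed again. It is independent of the coins of selectors started from now on, and it equals the true sequence until the epoch ends. Condition on it too.

Split its bad rounds into consecutive groups of $2LQ$, the last possibly incomplete. Let $W_1,W_2,\dots$ be the lengths of the disjoint intervals spanned by the complete groups. Each interval is a disjoint union of at most $2L$ dyadic windows, so one of these windows has at least $Q$ bad rounds. Say that the group *fails* if no copy run on that window returns a batch rich for $v$. The first $j$ groups all fail with probability at most
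$$\exp\Big(-\frac PQ\sum_{l\le j}\frac1{W_l}\Big)\le\exp\Big(-\frac{Pj^2}{QT}\Big),$$
by Cauchy–Schwarz and $\sum_lW_l\le T$. Hence the number $Z$ of initial failing groups satisfies
$$\mathbb EZ\le\sqrt{QT/P}\le2Q^{3/2}\sqrt{T/B}.$$

On $\mathcal E$, the epoch contains at most $2LQ(1+Z)$ inaccurate rounds. Summing over epochs, the expected total is at most $1+18Q^{11/2}\sqrt{T/B}\le Q^6\sqrt{T/B}$. □

## 4 Two selectors

Bad instances all have a component along $v$, so many pairs of them are correlated. It is natural to guess one bad instance and collect its neighbors. This fails when almost all of those neighbors are orthogonal to $v$. Both selectors remove such neighbors by subtracting them from the guessed instance, as in matching pursuit [15].

In this section the window and the vector $v$, with $\|v\|\le1$, are fixed.

### 4.1 Logarithmic overhead for a fixed margin

**Lemma 4** *There is a selector with overhead $2^{O(1/\gamma^4)}\ln T$.*

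*Proof.* Let $k=\lceil44/\gamma^2\rceil$ and $\theta_j=2^{j-k}$ for $j=1,\dots,k$. Let $\rho=\gamma^2\theta_1^2/8$, take $m$ from (1), and put $\eta=1/(m\theta_1)\le\theta_1$.

The *pursuit* $(s,j)$ sets $r=x_s$ in round $s$. In each later round $t$ with $|r^\top x_t|\ge\theta_j$, it adds $t$ to its batch and makes the *step*
$$r\leftarrow r-\eta\,\mathrm{sgn}(r^\top x_t)\,x_t .$$
A step decreases $\|r\|^2$ by at least $\eta\theta_j$. So $\|r\|\le1$ always, and there are at most $1/(\eta\theta_j)\le m$ steps. The selector runs one pursuit, with $s$ and $j$ chosen uniformly.

Say that a pursuit *succeeds* if $s$ is bad and $|v^\top r|\le\gamma/2$ at some time. In that case $\eta\sum_{t\in S}|v^\top x_t|\ge\gamma/2$. By Cauchy–Schwarz, $\frac1m\sum_{t\in S}(v^\top x_t)^2\ge(\gamma\theta_1/2)^2=2\rho$, so the batch is rich.

Let $b=\lfloor m\theta_1^2\rfloor$ and $n=\lceil m/b\rceil\le3/\theta_1^2$. We claim that some pursuit succeeds whenever the window has at least $m(3n)^k$ bad rounds. The selector picks that pursuit with probability $1/(kW)$, so the claim proves the lemma.

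Suppose that no pursuit succeeds. Let $I_0$ be the window and $A_0$ its set of bad rounds. For $j=1,\dots,k$, let $s_j=\min A_{j-1}$ and consider the pursuit $(s_j,j)$. Cut the part of $I_{j-1}$ after $s_j$ into at most $n$ intervals, each containing at most $b$ steps of this pursuit. Let $I_j$ be the interval containing the most elements of $A_{j-1}$. Let $A_j$ consist of the rounds of $A_{j-1}\cap I_j$ in which the pursuit makes no step. Then
$$|A_j|\ge\frac{|A_{j-1}|-1}{n}-b .$$
By induction $|A_j|\ge m(3n)^{k-j}$, so the construction can be completed.

Let $r_j$ be the vector of pursuit $(s_j,j)$ at the start of $I_j$. During $I_j$ this vector moves by at most $b\eta\le\theta_1$. Hence $|r_j^\top x_t|\le2\theta_j$ for all $t\in I_j$, except for at most $b$ rounds, none of which is in $A_j$.

Now let $i<j$. The vector $r_j$ is $x_{s_j}$ plus at most $1/(\eta\theta_j)$ terms $\pm\eta x_t$. All these rounds lie in $I_i$, and $s_j\in A_i$. Therefore
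$$|r_i^\top r_j|\le2\theta_i(1+1/\theta_j)+b\eta\le5\cdot2^{i-j}.$$
The Gram matrix of $r_1,\dots,r_k$ thus has absolute row sums at most 11, which gives $\sum_j(v^\top r_j)^2\le11$. But no pursuit succeeds, so this sum exceeds $k\gamma^2/4\ge11$, a contradiction. □

### 4.2 Overhead polynomial in the inverse margin

The second selector thins the stream in a constant number of stages. Each stage guesses a center and keeps its neighbors. The guess is right with probability roughly equal to the fraction of the stream that survives, so the costs of the guesses telescope. Passing to neighborhoods of random points is familiar from dependent random choice [12]. Alternating such a step with the removal of dense structure is reminiscent of data-dependent hashing [1].

Fix an integer $J\ge1$ and let $k=J^2$. Let $\theta_0$ be the largest power of two not exceeding $\gamma^4/64$. Define
$$\theta_{j+1}=\frac{\theta_j^2}{256},\qquad\theta=\theta_k,\qquad n=\Big\lceil\frac{2^{22}\,T^{2/J}}{\theta^4}\Big\rceil,\qquad\rho=\frac{\gamma^2}{128\,n},$$
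and take $m$ from (1). Note that $m\ge\max\{n,32/\gamma^4\}$.

A *filter* is given an integer $\ell\ge m$ and reads a subsequence $R$ of the window. Before reading, it draws independently and uniformly
$$j\in\{0,\dots,k-1\},\qquad h\in\{1,2,4,\dots,2^L\},\qquad\text{a position in }\{1,\dots,\ell\},$$
and it announces the integer $\ell'=256h/\theta_j$. It then produces a subsequence $R'$ by performing the following operations online.

1. *Whitening.* Each round of $R$ is sampled independently with probability $n/\ell$. The filter gives up if more than $8n$ rounds are sampled. For $t\in R$, let $M_t=(I+\sum_sx_sx_s^\top)^{-1}$, summed over the sampled rounds $s<t$, and let $z_t=M_tx_t$.
2. *Center.* When the round $s$ at the chosen position of $R$ arrives, set $r=z_s$.
3. *Pursuit.* A later round $t\in R$ is passed to $R'$ if $(r^\top z_t)^2\ge\theta_j/16$. In that case, with probability $1/(4h)$, the filter also makes the step $r\leftarrow r-\alpha_tz_t$, where $\alpha_t=r^\top z_t$.

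Since $\|z_t\|\le1$, a step decreases $\|r\|^2$ by at least $\alpha_t^2$. So $\sum_t\alpha_t^2\le1$, and there are at most $16/\theta_j$ steps. Each $z_t$ lies in the span of $x_t$ and the sampled instances. The filter can therefore be run in dual variables, holding at most $8n+1+16/\theta$ instances.

**Lemma 5** *Let $A$ be the set of bad rounds in $R$. Assume $|R|\le\ell$, $|A|\ge m$ and $\sum_{t\in R}(v^\top x_t)^2\le4\rho\ell$. Let $F$ be the event that the filter does not give up, that $|R'|\le\ell'\le\ell\,T^{-1/J}$, and that $|A\cap R'|\ge\theta|A|/2$. Then*
$$\mathbb E\left[\frac{\{F\}}{\ell'}\right]\ge\frac\lambda\ell,\qquad\text{where}\quad\lambda=\frac{\theta\,T^{-1/k}}{2^{11}k(L+1)} .$$

*Proof.* We analyze the three operations in turn.

*Whitening preserves $v$ and removes frequent directions.* Let $\chi_t$, for $t\in R$, be the sampling indicators, and define $z_t$ as if the filter never gave up. The operator $D=\sum_{t\in R}(n/\ell-\chi_t)z_tz_t^\top$ is a sum of martingale differences, so its Frobenius norm satisfies $\mathbb E\|D\|_F^2\le n$. Also, $\mathbb E\sum_t\chi_t(v^\top x_t)^2\le4\rho n=\gamma^2/32$. By Markov's inequality, with probability at least $1-\frac18-\frac18-\frac14=\frac12$,
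$$\sum_t\chi_t\le8n,\qquad\sum_t\chi_t(v^\top x_t)^2\le\frac{\gamma^2}4,\qquad\|D\|_F\le2\sqrt n .$$
Fix such a sample.

We have $0\preceq I-M_t\preceq I$ and $I-M_t\preceq\sum_s\chi_sx_sx_s^\top$. Hence $\|(I-M_t)v\|^2\le v^\top(I-M_t)v\le\gamma^2/4$, and so
$$|v^\top z_t|\ge\gamma/2\qquad\text{for all }t\in A. \tag{2}$$
By the Sherman–Morrison formula, sampling round $t$ decreases $M_t$ by at least $z_tz_t^\top/2$. Thus $\sum_t\chi_tz_tz_t^\top\preceq2I$, and
$$\Big\|\sum_{t\in R}z_tz_t^\top\Big\|\le\frac\ell n\,(2+2\sqrt n)\le\frac{4\ell}{\sqrt n}. \tag{3}$$

*There is a good scale for the center.* For $s\in R$ define
$$\omega(s)=\frac1{|A|}\sum_{t\in A,\ t>s}(z_s^\top z_t)^2,\qquad E_j=\{s\in R:\ \omega(s)\ge\theta_j\}.$$
By (2),
$$\sum_{s,t\in A}(z_s^\top z_t)^2=\Big\|\sum_{t\in A}z_tz_t^\top\Big\|_F^2\ge\Big(\sum_{t\in A}(v^\top z_t)^2\Big)^2\ge\frac{\gamma^4|A|^2}{16}.$$
The diagonal terms contribute at most $|A|\le\gamma^4|A|^2/32$. So the average of $\omega$ over $A$ is at least $\gamma^4/64$, and $E_0$ is nonempty. On the other hand, (3) gives $\sum_{s\in R}\omega(s)\le4\ell/\sqrt n$, so $|E_k|\le4\ell/(\theta\sqrt n)$.

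Since $1\le|E_0|\le\dots\le|E_k|\le T$, some $j<k$ satisfies $|E_{j+1}|\le T^{1/k}|E_j|$. Let $h$ be the least power of two with $h\ge|E_{j+1}|$. The filter draws this pair $(j,h)$ with probability $1/(k(L+1))$. When it does,
$$\ell'\le\frac{2^{11}\ell}{\theta^2\sqrt n}\le\ell\,T^{-1/J}\qquad\text{and}\qquad\frac{|E_j|}{\ell'}\ge\frac{\theta\,T^{-1/k}}{512}. \tag{4}$$
The center lies in $E_j$ with probability $|E_j|/\ell$. Fix this pair and such a center $s$.

*The pursuit passes few rounds but many bad ones.* The expected number of steps is $\mathbb E|R'|/(4h)$. Hence $\mathbb E|R'|\le64h/\theta_j=\ell'/4$. The probability of making a step in some round of $E_{j+1}$ is at most $|E_{j+1}|/(4h)\le1/4$. So, with probability at least $1/2$, we have $|R'|\le\ell'$ and every step is made in a round with $\omega<\theta_{j+1}$. Assume this happens.

Let $r_t$ be the value of $r$ when round $t$ arrives. By Cauchy–Schwarz and $\sum\alpha_{t'}^2\le1$,
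$$\sum_{t\in A,\ t>s}\big((r_t-z_s)^\top z_t\big)^2\le|A|\sum_{\text{steps }t'}\omega(t')\le|A|\,\frac{16}{\theta_j}\,\theta_{j+1}=\frac{\theta_j|A|}{16}.$$
Since $\omega(s)\ge\theta_j$, the triangle inequality gives
$$\sum_{t\in A,\ t>s}(r_t^\top z_t)^2\ge\frac9{16}\,\theta_j|A| .$$
The rounds that are not passed contribute at most $\theta_j|A|/16$ to this sum, and each passed round contributes at most 1. Therefore $|A\cap R'|\ge\theta_j|A|/2$, and $F$ holds.

Multiplying the probabilities and using (4),
$$\mathbb E\left[\frac{\{F\}}{\ell'}\right]\ge\frac12\cdot\frac1{k(L+1)}\cdot\frac12\cdot\frac{\theta\,T^{-1/k}}{512\,\ell}=\frac\lambda\ell .\qquad\square$$

**Lemma 6** *For every integer $J\ge1$ there is a selector with overhead at most $(2/\gamma)^{2^{O(J^2)}}\,T^{9/J}$.*

*Proof.* Define procedures $\mathrm{SEL}_d(\ell)$ for $d=0,\dots,J$, each reading a subsequence $R$. If $d=0$ or $\ell<m$, the batch is empty. Otherwise, the procedure chooses one of two actions with equal probability.

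- *Sample.* Choose a uniformly random set of $m$ positions in $\{1,\dots,\ell\}$. The batch consists of the rounds of $R$ at those positions that exist.
- *Thin.* Run a filter with parameter $\ell$, and feed its output, as it is produced, to $\mathrm{SEL}_{d-1}(\ell')$.

Suppose that $|R|\le\ell\le T^{d/J}$ and that $R$ has at least $m(2/\theta)^d$ bad rounds. We claim that the batch is then rich with probability at least $\rho(\lambda/2)^d/\ell$.

For $d=0$ the hypotheses cannot hold, since $m>1$. Let $d\ge1$. Suppose first that $\sum_{t\in R}(v^\top x_t)^2>4\rho\ell$. Under the first action, $\frac1m\sum_{t\in S}(v^\top x_t)^2$ lies in $[0,1]$ and has mean above $4\rho$. It is therefore at least $2\rho$ with probability at least $2\rho$, and the claim follows.

Otherwise Lemma 5 applies to the second action. Given the filter's coins, $R'$ is a fixed sequence, and on $F$ it satisfies the hypotheses for $d-1$. By induction, the batch is rich with probability at least
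$$\frac12\,\rho\,(\lambda/2)^{d-1}\,\mathbb E\big[\{F\}/\ell'\big]\ge\rho\,(\lambda/2)^d/\ell .$$

The selector is $\mathrm{SEL}_J(W)$. Its overhead is, up to rounding, the largest of
$$m+J(8n+1+16/\theta),\qquad m(2/\theta)^J,\qquad\rho^{-1}(2/\lambda)^J .$$
We have $1/\theta\le(256/\theta_0)^{2^k}\le(2/\gamma)^{15\cdot2^k}$. The first two quantities depend on $T$ through $T^{8/J}\ln T$, and the third through $T^{3/J}(L+1)^J$. Since $(\ln T)^J\le J^{2J}T^{1/J}$, all three obey the stated bound. □

## 5 Regret bounds for the H-loss

We first state the main result for one node. It needs no margin assumption.

**Theorem 7** *There is an absolute constant $a$, and for every $\delta\in(0,1]$ a constant $a_\delta=2^{O(1/\delta^2)}$, with the following property. Let*
$$\Lambda=\min\Big\{2^{a/\gamma^4}\ln^6T,\ \ (2/\gamma)^{a_\delta}\,T^\delta\Big\}$$
*and $\Lambda\le B\le T$. There is an algorithm with budget $B$ such that, for every Hilbert space, every $u$ with $\|u\|\le1$ and every adaptively chosen instance sequence,*
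$$\mathbb E\sum_{t=1}^T\big\{|w_t^\top x_t-u^\top x_t|\ge\gamma\big\}\le\Lambda\sqrt{T/B}.$$
*If $|u^\top x_t|\ge\gamma$ for all $t$, predicting with the sign of $w_t^\top x_t$ has regret at most $\Lambda\sqrt{T/B}$.*

*Proof.* Apply Lemma 3 with the better of the selectors of Lemma 4 and Lemma 6, taking $J=\lceil54/\delta\rceil$. Choose the constants so that $Q^6\le\Lambda$. Under the margin assumption, a wrong sign can occur only in an inaccurate round, and it costs at most 1. □

Together with Theorem 2, this determines the optimal regret. For a fixed $\gamma\le1/4$, it is $\sqrt{T/B}$ up to logarithmic factors, for all budgets between a power of $\ln T$ and $T$. For $T^{-o(1)}\le\gamma\le1/4$ and $B=T^\beta$ with $0<\beta\le1$, it is $T^{(1-\beta)/2+o(1)}$. A learner that never discards has regret $\Omega(T^{1-\beta})$.

For a taxonomy, we run an independent copy of the algorithm, with budget $B$, at each node. The copy at node $i$ is trained on the rounds in which $i$ is eligible, with labels $2Y_{i,t}-1$. Let $w_{i,t}$ be its weight vector at time $t$.

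We consider the two prediction rules of [7]. The *top-down rule* is the reference classifier with each $u_i$ replaced by $w_{i,t}$. The *plug-in rule* minimizes the expected H-loss under the estimates $\widehat p_i=(1+w_{i,t}^\top x_t)/2$, clipped to $[0,1]$. Put $C_i=\sum_{j\in\mathrm{sub}(i)}c_j$ and $C=\sum_iC_i$.

**Theorem 8** *Let $G$ be any taxonomy, and let $\Lambda\le B\le T$ as in Theorem 7.*

*(a) If $|u_i^\top x_t|\ge\gamma$ for all $i$ and $t$, the top-down rule has regret at most $C\Lambda\sqrt{T/B}$.*

*(b) Suppose that, for every $x_t$, the conditional expected H-loss of each multilabel either is minimal or exceeds the minimum by at least $2C\gamma$. Then the plug-in rule has regret at most $4C\Lambda\sqrt{T/B}$ with respect to the Bayes-optimal classifier.*

*Proof.* Let $e_{i,t}=\{|(u_i-w_{i,t})^\top x_t|\ge\gamma\}$. Let $\pi_{i,t}=\prod_{j\in\mathrm{anc}(i)}p_j(x_t)$ be the conditional probability that $i$ is eligible. The eligible rounds of node $i$, padded to length $T$ with zero instances, form an adaptively chosen sequence for its copy. Since $e_{i,t}$ is determined before $Y_t$ is drawn, Theorem 7 gives
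$$\mathbb E\sum_t\pi_{i,t}\,e_{i,t}=\mathbb E\sum_t\{i\text{ is eligible at time }t\}\,e_{i,t}\le\Lambda\sqrt{T/B}. \tag{5}$$

For (a) we use the node-by-node decomposition of [8]. Consider the topmost nodes $i$ at which $\widehat y_t$ and $\overline y_t$ differ. Each has $e_{i,t}=1$, and outside their subtrees the two multilabels incur the same loss. Within $\mathrm{sub}(i)$, the loss of $\widehat y_t$ is at most $C_i$. It is zero if $i$ is not eligible, since $\widehat y_t$ then errs at the parent of $i$. Summing (5) with weights $C_i$ proves (a).

For (b), fix $t$. Generate one multilabel from the $p_i$ and one from the $\widehat p_i$, using the same uniform variable at each node. Node $i$ is a topmost disagreement with probability at most $\pi_{i,t}|p_i-\widehat p_i|$. Such a disagreement changes the loss of any fixed prediction by at most $C_i$. The excess expected loss $\Delta_t$ of the plug-in rule therefore satisfies
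$$\Delta_t\le2\sum_iC_i\,\pi_{i,t}\,|p_i-\widehat p_i|\le C\gamma+2\sum_iC_i\,\pi_{i,t}\,e_{i,t}.$$
Either $\Delta_t=0$ or $C\gamma\le\Delta_t/2$. In both cases $\Delta_t\le4\sum_iC_i\pi_{i,t}e_{i,t}$, and (5) completes the proof. □

## 6 Conclusions and open problems

Under linear label noise and a margin, a kernel learner holding $B$ instances can achieve regret about $\sqrt{T/B}$, and no such learner can do better. Discarding instances is essential for this rate. The margin-based rule of H-RLS can fail to converge even in three dimensions.

Our constants are large and we report no experiments, so a practical algorithm with this rate remains to be found. The lower bound concerns learners that see the data only through the kernel. It does not apply when explicit or random features [18] are available.

Each of our two selectors has a weakness: one has overhead exponential in a power of $1/\gamma$, and the other pays a factor $T^\delta$. We do not know whether overhead polynomial in both $1/\gamma$ and $\ln T$ is possible. It is also open whether the same trade-off holds when the Bayes classifier is a large-margin halfspace but the noise is merely bounded.
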